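# Memory-loss at the Edge-of-Criticality: Three Universal Laws for Randomly Driven Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driven system computes reliably only if it forgets its internal state, and it is widely believed to compute best when it barely does so. Exactly when does it forget? What happens at the boundary? How stable is its response there? We answer these questions for generic smooth invertible systems of any dimension, driven by independent inputs with a density. These include almost every tanh recurrent network, even with a single input channel. The echo state property holds if and only if the system is contractible and its Lyapunov exponent is at most zero. Near a zero of the exponent, the law of the whole set of reachable states, divided by an explicit scaling function, converges to a unique infinite measure on continua. Hence a system that forgets does so, on average, either exponentially or exactly at the rate $n^{-1/2}$. In a critical network, input noise of amplitude $\eta$ changes the response on average by an amount of order $1/\log(1/\eta)$.

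## 1. Introduction

Reservoir computers process a signal by letting it drive a fixed nonlinear system [2]. The state should come to depend on the input alone, a requirement known as the echo state property (ESP). It should also retain as much of the input's past as possible. The criticality hypothesis holds that these demands are best reconciled at the boundary of the stable regime (e.g., [5, 6]). This article locates that boundary and determines how memory and stability behave near it.

We use the framework of Manjunath [1]. A parametric driven system evolves in a compact space $X$ by $x_{n+1}=g(\alpha,u_n,x_n)$, where $\alpha$ is a parameter and $u_n$ is the input. Write $g_u=g(\alpha,u,\cdot)$. The states compatible with the last $n$ inputs, and with the entire past, form the sets
$$\mathcal E_n=g_{u_{-1}}\circ\cdots\circ g_{u_{-n}}(X),\qquad \mathcal E=\mathcal E_\infty=\bigcap_n\mathcal E_n .$$
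The ESP holds for an input if its *encoding* $\mathcal E$ is a single point. The system is *contractible* at $\alpha$ if this happens for at least one input. Manjunath showed that for contractible systems the ESP is equivalent to continuity of $\mathcal E$ in the input, and that it implies continuity in $\alpha$. A threshold at which the ESP is lost is called *soft* in [1] if $\mathcal E$ is continuous in $\alpha$ there, and *hard* otherwise. The edge-of-criticality is defined there as a hard threshold. Where the thresholds lie, and which kind occurs, was left to simulation.

The known criteria for the ESP are mostly sufficient conditions [2, 3, 4] or local mean-field tests [7]. Power-law forgetting has been exhibited for specially chosen networks and inputs [8]. For random maps, Yu, Ott and Chen [9] and Pikovsky [10] argued heuristically that near the transition to chaos the logarithm of a small separation behaves as a reflected random walk. That picture underlies our results.

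Synchronization under a negative Lyapunov exponent is well understood [12, 14, 15]. At a zero exponent, Baxendale and Stroock [11, 12] analysed pairs of trajectories of stochastic flows, and Baxendale [13] found the scaling of invariant measures near a common fixed point. Goverse, Homburg and Lamb [16] recently treated pairs of trajectories of circle maps, and list higher dimensions and parameter dependence as open problems. Near-critical limits for linear systems are obtained in [17].

Results on pairs of trajectories do not decide the ESP, which concerns all initial states at once. Random circle diffeomorphisms, for instance, can synchronize every given pair while $\mathcal E$ is the whole circle. We therefore study the Markov chain whose state is the set itself. We extend the eigenfunction method of [11] from vectors to compact sets, and prove by a covering argument that this infinite-dimensional chain has a unique invariant measure at criticality. To our knowledge, neither the ESP at a zero exponent nor a critical law for the encoding was known in this setting.

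Section 2 describes the three results informally. Section 3 states and proves them, and Section 4 discusses their consequences and limits.

## 2. Three Criticality Results

The inputs are independent and identically distributed, with a density. We assume that the maps $g_u$ are smooth and invertible, and that varying finitely many inputs can move a state and its Jacobian in every direction. The last assumption is generic.

Our main example is the recurrent neural network (RNN)
$$g(\alpha,u,x)=\tanh(Au+\alpha Bx+b),\qquad X=[-1,1]^N,\quad \alpha>0 .$$
Call it *admissible* if

- $B$ is invertible and maps no proper nonzero coordinate subspace onto a coordinate subspace, and
- the range of $A$ contains a vector $a$ such that $|a_1|,\dots,|a_N|$ are distinct and nonzero, and $B^{-1}a$ has no zero entry.

Almost every choice of weights is admissible. Admissible networks satisfy our assumptions for every $N$ and every $\alpha$, for instance with scalar uniform or Gaussian input.

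Let $M_n$ be the Jacobian of $n$ steps of the system, and $v$ a unit vector. Two numbers govern the results, the Lyapunov exponent and its variance:
$$\lambda=\lim_{n\to\infty}\tfrac1n\,\mathbb E\log|M_nv|,\qquad \sigma^2=\lim_{n\to\infty}\tfrac1n\operatorname{Var}\log|M_nv| .\tag{1}$$
Near a contractible parameter these limits exist, do not depend on $v$ or the initial state, and are continuous in $\alpha$, with $\sigma>0$. We call a contractible parameter with $\lambda=0$ *critical*. With $Z_t$ a standard Brownian motion, put
$$\Theta_n=\mathbb E\big(\lambda+\sigma Z_1/\sqrt n\big)^+,\qquad \Theta_\infty=\lambda^+ .\tag{2}$$
The following results are proved as Theorems 1, 2 and 3.

**(R1).** The ESP holds almost surely if and only if $g$ is contractible and $\lambda\le0$. A threshold is hard exactly when contractibility fails there. Otherwise it is soft and critical.

**(R2).** Near a critical parameter, the law of $\mathcal E_n$ divided by $\Theta_n$ converges to a single infinite measure $\mu_*$. In particular $\mathbb E\operatorname{diam}\mathcal E_n\sim c_*\Theta_n$ for a constant $c_*>0$.

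**(R3).** For an RNN near a critical parameter, input noise of amplitude $\eta$ displaces the response by a mean distance of exact order $1/\log(1/\eta)$.

Large inputs saturate every neuron of an admissible RNN, so with Gaussian input it is contractible at every $\alpha$. By **(R1)**, such a network has no hard threshold. It can still lose the ESP, and we prove that an open set of networks does. For these networks the edge-of-criticality is a soft threshold.

Result **(R2)** covers both sides of the edge with one constant. At the edge, $\mathbb E\operatorname{diam}\mathcal E_n\sim c_*\sigma/\sqrt{2\pi n}$. Just beyond it, $\mathbb E\operatorname{diam}\mathcal E\sim c_*\lambda$. The result also determines the shape of the sets. One may condition the critical set $\mathcal E_n$ to be large and let $n\to\infty$, or condition the chaotic attractor $\mathcal E$ to be large and let $\lambda\downarrow0$. Both procedures give the same random continuum, much as two constructions give Kesten's incipient infinite cluster in percolation [18].

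Result **(R3)** is the price of this long memory. When $\lambda<0$, forgetting is exponential while $n$ steps amplify noise by at most $C^n$, so the mean displacement is at most a power of $\eta$. At the edge the dependence on $\eta$ is only logarithmic.

## 3. Mathematical Details and Proofs

The parameter ranges over an interval. The set $X\subset\mathbb R^N$ is compact and convex with nonempty interior. The inputs take values in an open set $U\subset\mathbb R^d$, on which their density is continuous and positive.

A *word* is a tuple $\mathbf u=(u_0,\dots,u_{n-1})\in U^n$, and $\phi_{\mathbf u}=g_{u_{n-1}}\circ\cdots\circ g_{u_0}$. For the random word of length $n$ we write $\phi_n$, $x_n=\phi_n(x)$ and $M_n=D\phi_n(x)$. Thus $\phi_n(X)$ has the law of $\mathcal E_n$. We write $d_H$ for the Hausdorff metric, $v$ for a unit vector, $[v]$ for its direction in projective space, and $c,C$ for positive constants.

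We assume the following throughout.

**(H1)** The map $g$ is $C^2$ in $(u,x)$, and it and these derivatives are continuous in $(\alpha,u,x)$. Locally uniformly in $\alpha$, there is $\kappa(u)\ge1$, with $\mathbb E\kappa^{q_0}<\infty$ for some $q_0\in(0,1]$, such that on $X$
$$\kappa(u)^{-1}|x-y|\le|g_u(x)-g_u(y)|\le\kappa(u)|x-y|,\qquad\|D^2g_u\|\le\kappa(u).$$

**(H2)** For every $\alpha$ and $x$, some word is *regular at $x$*. This means that $\mathbf u\mapsto(\phi_{\mathbf u}(x),D\phi_{\mathbf u}(x))\in\mathbb R^N\times GL_N(\mathbb R)$ is a submersion at that word.

Contractibility is equivalent to $\inf_{\mathbf u}\operatorname{diam}\phi_{\mathbf u}(X)=0$. Indeed, given such words, one builds a left-infinite input by repeatedly prefixing a word with a much smaller image. So if $g$ is contractible at $\beta$, then for each $\delta>0$ there are $k$ and $c$ with
$$\mathbb P(\operatorname{diam}\phi_k(X)<\delta)\ge c\quad\text{for all $\alpha$ near $\beta$.}\tag{3}$$

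Let $\mathcal P$ be the set of parameters at which the ESP holds almost surely, and call its boundary points *thresholds*. For almost every input these include the thresholds in the sense of [1], as one sees by testing countable dense subsets of $\mathcal P$ and of its complement.

**Theorem 1 (The ESP and its thresholds).** *The ESP holds almost surely at $\alpha$ if $g$ is contractible at $\alpha$ and $\lambda(\alpha)\le0$. Otherwise it fails almost surely. If $g$ is contractible and $\lambda<0$, then $\mathbb E\operatorname{diam}\mathcal E_n$ decays exponentially. A threshold at which $g$ is contractible is critical and almost surely soft. Every other threshold is almost surely hard.*

The proof follows four lemmas. We use the following *submersion principle*, a consequence of the inverse function theorem with parameters. Suppose that $\Psi(p,\mathbf u)$ and $\partial_{\mathbf u}\Psi$ are continuous, and that $\partial_{\mathbf u}\Psi$ is onto at $(p_0,\mathbf u_0)$. Then there is a ball about $\Psi(p_0,\mathbf u_0)$ that is covered by $\Psi(p,\cdot)$ for all $p$ near $p_0$. On this ball the law of $\Psi(p,\mathbf u)$ dominates a fixed multiple of Lebesgue measure.

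**Lemma 3.1.** *Let $g$ be contractible at $\beta$. There are $m$ and $c_0>0$ such that, for $\alpha$ near $\beta$ and all $x,v$, the law of $(x_m,[M_mv])$ dominates $c_0\nu$. Here $\nu$ is the uniform law on the product of a closed ball in $\operatorname{int}X$ and a ball in projective space.*

**Proof.** Take $\alpha=\beta$. Some sequence of sets $\phi_{\mathbf u}(X)$ converges to a point. Let $x_*\in\operatorname{int}X$ be the image of that point under a regular word. By the submersion principle, every $x\in X$ can be steered exactly to $x_*$ by a word of one fixed length.

Let $\Sigma$ be the set of Jacobians at $x_*$ of regular words that fix $x_*$. A word containing a regular subword (regular at the state where it is applied) is regular, since $(x,M)\mapsto(g_u(x),Dg_u(x)M)$ is a local diffeomorphism. So $\Sigma$ is a nonempty open semigroup. It therefore contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$. Perturbing a power of this matrix gives $Q\in\Sigma$ with distinct positive eigenvalues. Let $v_*$ be its dominant eigenvector.

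By compactness, finitely many matrices near $Q$ suffice to move every $v$ a definite angle away from the sum of the other eigenspaces. These matrices come from words of equal length. Steer to $x_*$, apply one of them, and then apply $Q$ many times. This brings every $(x,[v])$ into a prescribed neighbourhood of $(x_*,[v_*])$ in a fixed number of steps.

The probability of entering this neighbourhood is lower semicontinuous in $(\alpha,x,v)$, so it is bounded below for $\alpha$ near $\beta$. Finally, apply the submersion principle to the word that gives $Q$. ∎

**Lemma 3.2.** *Let $g$ be contractible at $\beta$. There are $0<2s_0\le\theta$ with the following property. For $\alpha$ near $\beta$ and complex $|s|\le s_0$ there are $\Lambda(s)$ and $W_s(x,w)=|w|^se_s(x,[w])$, holomorphic in $s$ and jointly continuous in $(\alpha,s,x,w)$ for $w\neq0$, such that*
$$\mathbb E\,W_s(x_1,M_1w)=e^{\Lambda(s)}W_s(x,w),\qquad \big||w|^{-s}W_s(x,w)-1\big|\le C|s|\le\tfrac12,\tag{4}$$
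$$|W_s(x,w)-W_s(x,w')|\le C|s|\big(|w|^{\operatorname{Re}s}+|w'|^{\operatorname{Re}s}\big)\Big(\frac{|w-w'|}{\min(|w|,|w'|)}\Big)^{\theta}.\tag{5}$$
*Moreover $\Lambda(s)=\lambda s+\frac12\sigma^2s^2+O(|s|^3)$, where $\lambda$ and $\sigma$ are given by (1) and are continuous in $\alpha$, and $\sigma>0$.*

These statements survive decreasing $\theta$ and $s_0$, which we shall do finitely many times.

**Proof.** On continuous functions define $T_sf(x,[v])=\mathbb E[\,|M_1v|^sf(x_1,[M_1v])]$. By (H1), $T_s$ is holomorphic near $0$ and $\|T_s-T_0\|\le C|s|$. By Lemma 3.1, $T_0^n$ converges exponentially to a rank-one projection, uniformly in $\alpha$. Perturbation theory for a simple isolated eigenvalue [19] gives holomorphic $\Lambda$ and $e_s$, with $\Lambda(0)=0$ and $e_0=1$, such that
$$T_se_s=e^{\Lambda(s)}e_s,\qquad\|e^{-n\Lambda(s)}T_s^n1-e_s\|\le Ce^{-cn}.$$
This proves (4). Joint continuity is inherited from $T_s^n1$. Cauchy's estimates applied to $\log T_s^n1=n\Lambda(s)+O(1)$ identify $\Lambda'(0)$ and $\Lambda''(0)$ with the limits (1).

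Let $|v-v'|=\delta$ and $\kappa_n=\prod_{k<n}\kappa(u_k)$. Then
$$\big|\log|M_nv|-\log|M_nv'|\big|\le\log(1+\kappa_n^2\delta)\le C(\kappa_n^2\delta)^{q_0/4}.$$
Hence $|e_s(x,[v])-e_s(x,[v'])|\le Ce^{-cn}+C^n\delta^{q_0/4}$. Taking $n$ to be a small multiple of $\log(1/\delta)$ gives the bound $C\delta^\theta$. The difference vanishes at $s=0$, so Schwarz's lemma improves this to $C|s|\delta^\theta$. Together with $\log(1+t)\le t^\theta/\theta$, this gives (5).

Let $e'=\partial_se_s|_{s=0}$. Differentiate $\mathbb E[W_s(x_1,M_1v)e^{-\Lambda(s)}/W_s(x,v)]=1$ twice at $s=0$, and average over the stationary law of $(x,[v])$. This gives
$$\sigma^2=\mathbb E\big(\log|M_1v|+e'(x_1,[M_1v])-e'(x,[v])-\lambda\big)^2 .$$
If $\sigma(\beta)=0$, the bracket vanishes for every $u\in U$ on the support of the stationary law. That support is forward invariant and contains $(x_*,[v_*])$. So all words of a given length that fix this point stretch $v_*$ equally. But the matrices $tQ$, for $t$ near $1$, come from words of one length. Hence $\sigma(\beta)>0$. ∎

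For a compact set $S\subset\mathbb R^N$ put $|S|=\max_{w\in S}|w|$.

**Lemma 3.3 (An eigenfunction on sets).** *For real $0<s\le s_0$, the function $W_s$ extends to compact sets $S$ with $|S|>0$. The extension is homogeneous of degree $s$ and satisfies (4) and (5), with $d_H(S,S')$ in place of $|w-w'|$. If $S$ lies on a line through $0$, then $W_s(x,S)=\max_{w\in S}W_s(x,w)$.*

**Proof.** We first show that, for $0\le s\le s_0$ and all $n,x,v$,
$$f_n(x,v):=\mathbb E\big[\|M_n\|^{s+\theta}|M_nv|^{-\theta}\big]\le Ce^{n\Lambda(s)}.\tag{6}$$
Let $\Xi=\|M_m\|^{s+\theta}|M_mv|^{-\theta}$. For small $\theta$ and $s_0$ we have $\mathbb E|\Xi-1|\le c_0/2$ and $e^{m\Lambda(s)}\ge1-c_0/4$. Submultiplicativity of the norm and Lemma 3.1 give
$$f_{n+m}(x,v)\le\mathbb E\big[\Xi\,f_n(x_m,[M_mv])\big]\le c_0\,\nu(f_n)+(1-c_0/2)\sup f_n .$$
The average of $|Mv|^{-\theta}$ over a ball of directions is at most $C\|M\|^{-\theta}$. So $\nu(f_n)\le C\sup_x\mathbb E\|M_n\|^s\le Ce^{n\Lambda(s)}$, by (4) applied to a basis. Induction gives (6).

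Put $W^0_s(x,S)=\max_{w\in S}W_s(x,w)$, with $W_s(x,0)=0$. Then $W^0_s=|S|^s(1+O(s))$, and a maximizer has $|w|\ge c|S|$ with $c$ independent of $s$. Consequently $W_s^0$ satisfies (5). If $d_H(S,S')\le\frac c2\min(|S|,|S'|)$, this follows by comparing a maximizer with the nearest point of the other set. Otherwise it follows from $W^0_s=|S|^s(1+O(s))$.

The expectation of a maximum is at least the maximum of the expectations. Hence
$$e^{-n\Lambda(s)}\,\mathbb E\,W^0_s(x_n,M_nS)\tag{7}$$
increases with $n$, and it is bounded by (6). Let $W_s(x,S)$ be its limit. The eigenvalue equation follows by monotone convergence. If $S$ lies on a line through $0$, the sequence (7) is constant.

We have $d_H(M_nS,M_nS')\le\|M_n\|d_H(S,S')$. Also $|M_nS|\ge|M_nv||S|$, where $v$ is the direction of a longest vector of $S$, and likewise for $S'$. So (6) transfers (5) from $W^0_s$ to $W_s$. Comparing $S$ with its longest vector gives the second part of (4). ∎

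Now consider the Markov chain with states $z=(x,K)$, where $x\in K\subset X$, the set $K$ is compact, and $r(z):=|K-x|>0$. It moves to $(g_u(x),g_u(K))$. Let $P$ be its transition operator, and put $W_s(z)=W_s(x,K-x)$. A state with $K=\{x,y\}$ is called a *pair*.

By Taylor's formula, the sets $g_u(K)-g_u(x)$ and $Dg_u(x)(K-x)$ are within $\kappa r^2$ of each other. Both have radius between $r/\kappa$ and $\kappa r$. So (4) and (5) give
$$PW_s=e^{\Lambda(s)}W_s-s\psi_s,\qquad|\psi_s|\le Cr^{\operatorname{Re}s+\theta}\le Cr^{s_0}.\tag{8}$$
This holds for all states when $0<s\le s_0$, and for pairs when $s$ is complex with $|s|\le s_0$.

At a critical parameter we take $s_0$ so small that $\Lambda(s)\asymp s^2$ for real $s$. Write $G_\varepsilon=\sum_{n\ge0}e^{-\varepsilon n}P^n$.

**Lemma 3.4.** *Let $\beta$ be critical and $0<t\le s_0$. There are $r_0$ and $C$ such that, whenever $\alpha$ is near $\beta$, $s>0$ is small and $\varepsilon:=\Lambda(s)\ge0$, we have at every state*
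$$G_\varepsilon r^t\le C+C\,G_\varepsilon\mathbf 1_{r>r_0},\qquad G_\varepsilon\mathbf 1_{r>r_0}\le C/s,\qquad sG_\varepsilon\psi_s=e^\varepsilon W_s .\tag{9}$$

**Proof.** Since $\Lambda(t)-\varepsilon\ge c$, formula (8) gives an $r_0$ with
$$PW_t-e^\varepsilon W_t\ge c\,r^t-C\,\mathbf 1_{r>r_0}.\tag{10}$$
Summing along the chain with weights $e^{-\varepsilon n}$ gives the first claim, because $W_t$ is bounded.

Put $H=W_s-C_1sW_t$. For $C_1$ large, (8) and (10) give $PH\le e^\varepsilon H$ on $\{r\le r_0\}$. For small $s$ we have $H\ge0$ everywhere, and $H\ge a:=1-C_2s$ on $\{r>r_0\}$. There is also a fixed $r_1$ such that $H\le a-s$ on $\{r\le r_1\}$.

The function $\bar H=\min(H,a)$ therefore satisfies $P\bar H\le e^\varepsilon\bar H$ everywhere. By (3) with $\delta=r_1$, we also have $P^k\bar H\le a-cs$. Thus
$$e^{k\varepsilon}\bar H-P^k\bar H\ge cs\,\mathbf 1_{r>r_0}.$$
Summed with weights $e^{-\varepsilon(n+k)}$, the left side telescopes to at most $k$. This is the second claim.

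The third claim follows by telescoping (8). The boundary term vanishes even when $\varepsilon=0$, since then $\sum_nP^nr^t<\infty$. ∎

Taking $t=s_0$ in (9), we also see that for each fixed state $z$,
$$sG_\varepsilon\mathbf 1_{r>r_0}(z)\ge c\quad\text{for all small }s.\tag{11}$$

**Proof of Theorem 1.** If $g$ is not contractible, no input has the ESP. Suppose that $g$ is contractible at $\beta$.

If $\lambda(\beta)=0$, apply Lemma 3.4 with $K=X$ and $\varepsilon=1/n$. Since $\operatorname{diam}\mathcal E_n$ decreases, we get $\mathbb E\operatorname{diam}\mathcal E_n\le Cn^{-1/2}$. So the ESP holds almost surely.

If $\lambda(\beta)<0$, fix $s>0$ with $\Lambda(s)<0$. By (8), $PW_s\le(1-c)W_s$ on some set $\{r\le r_0\}$. Put $\bar H=\min(W_s,r_0^s/2)$, so that $P\bar H\le\bar H$. Using (3) where $\bar H=r_0^s/2$, we get $P^k\bar H\le(1-c)\bar H$ everywhere. This gives exponential decay, for all $\alpha$ near $\beta$.

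If $\lambda>0$, at or near $\beta$, fix $s<0$ with $\Lambda(s)<0$. For a pair, (8) shows that $P^nW_s$ is bounded in $n$. Hence $\mathbb P(\operatorname{diam}\mathcal E_n<\delta)\le C\delta^{|s|}$ for all $n$, and the ESP fails almost surely.

Now let $\beta$ be a threshold. If $g$ is contractible at $\beta$, continuity gives $\lambda(\beta)\le0$, and $\lambda(\beta)<0$ would put $\beta$ in the interior of $\mathcal P$. So $\beta$ is critical and the ESP holds there. The ESP at $\beta$ implies continuity of $\alpha\mapsto\mathcal E$ at $\beta$ [1, Theorem 2], so $\beta$ is soft. If $g$ is not contractible at $\beta$, the encoding at $\beta$ is never a singleton. It is almost surely a singleton along a sequence in $\mathcal P$ tending to $\beta$, so $\beta$ is hard. ∎

The next theorem is the rigorous version of **(R2)**. Let $\mathcal K$ be the space of compact connected subsets of $X$ with more than one point.

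**Theorem 2 (The critical law of the encoding).** *Let $\beta$ be critical. There is a unique measure $\mu_*$ on $\mathcal K$ that is invariant for the chain $K\mapsto g(\beta,u,K)$ and satisfies*
$$\lim_{s\downarrow0}s\,\mu_*(\operatorname{diam}^s)=2/\sigma^2 .$$
*Let $\alpha\to\beta$ and $n\to\infty$, with $n=\infty$ allowed when $\lambda=\lambda(\alpha)>0$.*

*(i) If $\lambda\sqrt n$ is bounded below, then*
$$\mathbb E\,F(\mathcal E_n)/\Theta_n\longrightarrow\mu_*(F)$$
*for every continuous $F$ on $\mathcal K$ with $|F|\le C\operatorname{diam}^t$ for some $t>0$.*

*(ii) If $\lambda\sqrt n\to\ell\in\mathbb R$, then $n^{-1/2}\log(1/\operatorname{diam}\mathcal E_n)$ converges in law to $\max_{0\le t\le1}(\sigma Z_t-\ell t)$. If $\lambda>0$, then $(2\lambda/\sigma^2)\log(1/\operatorname{diam}\mathcal E)$ converges in law to a standard exponential variable.*

*(iii) If $\lambda<0$, then $\sum_k\mathbb E\operatorname{diam}\mathcal E_k\sim c_*\sigma^2/(2|\lambda|)$, where $c_*=\mu_*(\operatorname{diam})\in(0,\infty)$.*

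*(iv) At $\alpha=\beta$, where $\mathcal E=\{x_0\}$, we have $V_n:=\mathbb E|x_0-\mathbb E(x_0\mid u_{-n},\dots,u_{-1})|^2\asymp n^{-1/2}$.*

The main difficulty is the uniqueness of $\mu_*$. Finitely many inputs cannot in general make two different sets coincide, so the usual irreducibility arguments do not apply. We make one set approximately cover the other instead. This rests on the following separation of rates.

**Lemma 3.5.** *At a critical parameter, almost surely,*
$$\lim_n\tfrac1n\log\sup_X\|D\phi_n\|\le0,\qquad\lim_n\tfrac1n\log\sup_X\|{\wedge^2}D\phi_n\|<0 .$$

**Proof.** If $N=1$, then $\int_X|\phi_n'|\le\operatorname{diam}X$ forces $\Lambda(s)\le0$ for $s>0$. So a critical parameter has $N\ge2$.

Let $\pi$ be the stationary law of $x_n$, and let $0=\lambda_1\ge\lambda_2\ge\cdots$ be the Lyapunov exponents. By Kingman's theorem both limits exist and equal the limits of their expectations. Cut time into blocks of length $k$, and bound the derivative of the $i$th block by its supremum over $\phi_{ik}(X)$. By Theorem 1 and Lemma 3.1, this set converges in law to a $\pi$-distributed point as $i\to\infty$. So the limit for $\wedge^j$ is at most $k^{-1}\mathbb E_\pi\log\|\wedge^jM_k\|$. Letting $k\to\infty$, it is at most $\lambda_1+\dots+\lambda_j$. It remains to show that $\lambda_2<\lambda_1$.

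By the proof of Lemma 3.1, every $x$ is steered to $x_*$ by a regular word of a fixed length $k$. By the submersion principle and compactness, the law of $(x_k,M_k)$ dominates $c\,\nu_1\otimes\varpi_x$. Here $\nu_1$ is uniform on a fixed ball, and $\varpi_x$ is uniform on one of finitely many balls of matrices. Split the chain at the blocks drawn from this component, as in [20]. The products of the Jacobians between successive splitting times are then independent and identically distributed. Their law is absolutely continuous, and the logarithms of their norms and inverse norms are integrable. Their exponents are the $\lambda_j$ times the mean gap between splittings.

The theorem of Guivarc'h and Raugi [21] says that the top two exponents of such a product differ if the semigroup generated by the support preserves no finite union of proper nonzero subspaces and contains a matrix with a simple dominant eigenvalue. Our semigroup has nonempty interior. This gives the first condition, and gives the second by the argument that produced $Q$. ∎

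Let $\mathcal F$ be the class of nonnegative Lipschitz functions of nonempty compact subsets of $X$ that increase under inclusion and vanish on all sets of sufficiently small diameter. Differences of increasing Lipschitz functions form an algebra that separates compact sets. By the Stone–Weierstrass theorem, $\mathcal F$ therefore determines Radon measures on $\mathcal K$.

**Lemma 3.6 (Covering).** *Let $\alpha=\beta$ be critical, $F\in\mathcal F$ and $\delta>0$. Let $s\downarrow0$ and $\varepsilon=\Lambda(s)$. Then $sG_\varepsilon F(K)-sG_\varepsilon F(K')\to0$, uniformly over $K,K'\in\mathcal K$ of diameter at least $\delta$.*

**Proof.** *Step 1: the size of the sets.* We claim that $n^{-1/2}\log(1/\operatorname{diam}\phi_n(K))$ is tight in $(0,\infty)$ as $n\to\infty$, uniformly in $K$. By Lemma 3.4,
$$\sum_{k<n}P^kr^{s_0}\le C\sqrt n .\tag{12}$$
Iterate (8) with exponent $-1/\sqrt n$, for a pair of points of $K$ at distance at least $\delta$. By (12), this gives $\mathbb E(\operatorname{diam}\phi_n(K))^{-1/\sqrt n}\le C$.

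Next start from $X$, and sum (8) with exponent $t=q/\sqrt n$. This gives $(e^{\Lambda(t)}-1)\sum_{k<n}P^kW_t\le C(1+q)$. Since the sets $\mathcal E_k$ are nested, $\mathbb E(\operatorname{diam}\phi_n(X))^{q/\sqrt n}\le C(1+q)/q^2$ for large $n$. As $q$ is arbitrary, the claim follows.

*Step 2: placing one set in the middle of the other.* Put $T=1/\varepsilon\asymp s^{-2}$. Choose $\delta_2$ small, then $\delta_1\ll\delta_2$, then $\delta_0\ll\delta_1$. "With high probability" will mean with probability as close to $1$ as we wish, for such a choice and all large $T$.

Run $K$ for $\lfloor\delta_1T\rfloor$ steps and $K'$ for $\lfloor\delta_2T\rfloor$ steps, with independent inputs. Let $p^+,p^-$ realize the diameter of the first set, and let $x$ be their midpoint. Let $x'$ be any point of the second set. By Lemma 3.1, we can couple the subsequent inputs so that the trajectories of $x$ and $x'$ meet after a geometric number of blocks, at a point of a fixed closed ball in $\operatorname{int}X$. From then on, use the same fresh inputs for both sets. Each input sequence, taken alone, has the correct law.

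Restart time at the meeting, and keep the names $x,p^\pm,K,K'$ for the images. Put $w=p^+-x$, $v=w/|w|$ and $n=\lfloor\delta_0T\rfloor$. Let
$$R=\max\Big(n,\ \sum_{k<n}\kappa(u_k),\ |M_nv|^{-1},\ \max_{j\le k\le n}\|M_kM_j^{-1}\|\Big).$$
Then $n^{-1/2}\log R$ is tight. Indeed, Doob's inequality for the martingales $e^{-k\Lambda(t)}W_t(x_k,M_kv)$, with $t=\pm n^{-1/2}$, shows that $n^{-1/2}\max_{k\le n}|\log|M_kv||$ is tight. By (6) with $s=0$ and a union bound, all the ratios $\|M_kM_j^{-1}\|\,|M_jv|/|M_kv|$ are at most $n^{3/\theta}$, with probability tending to $1$.

The distortion during the coupling is tight as well. By Step 1 and Taylor's formula, with high probability $R$ is large and
$$|w|\le R^{-10},\qquad|K-x|\le R|w|,\qquad|p^--x+w|\le R|w|^2,\qquad|K'-x|\le|w|^2 .\tag{13}$$

*Step 3: the covering.* Assume (13). Let $\mathcal B\subset X$ be the ball of radius $R^4|w|$ about $x$. For $y\in\mathcal B$,
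$$D\phi_k(y)-M_k=\sum_{j<k}M_kM_{j+1}^{-1}\big(Dg_{u_j}(\phi_j(y))-Dg_{u_j}(x_j)\big)D\phi_j(y).$$
Induction on $k\le n$ gives $\|D\phi_k\|\le2R$ and $\|D\phi_k-M_k\|\le4R^8|w|\le4R^{-2}$ on $\mathcal B$.

Put $e=M_nv/|M_nv|$ and $h(y)=\langle e,\phi_n(y)-\phi_n(x)\rangle$. On $\mathcal B$ we have $\partial_vh\ge1/(2R)$ and $|\nabla h|\le2R$. By (13), $h(p^-)<h(y')<h(p^+)$ for every $y'\in K'$. Since $K$ is connected, there is $y\in K$ with $h(y)=h(y')$.

By the implicit function theorem, $y$ and $y'$ are joined within a level set of $h$ by a path $y_t=y+t(y'-y)+\tau(t)v$ with $|\tau'|\le4R^2|y-y'|$. This path stays in $\mathcal B$ and has length at most $1$. Along it, $D\phi_n\dot y_t$ is orthogonal to $e$, while $\langle e,D\phi_nv\rangle\ge1/(2R)$. Hence
$$|D\phi_n\dot y_t|\le2R\,|D\phi_n\dot y_t\wedge D\phi_nv|\le2R\,\|{\wedge^2}D\phi_n\|\,|\dot y_t| .$$
By Lemma 3.5, with high probability $\phi_n(K')$ lies in the $e^{-cn}$-neighbourhood of $\phi_n(K)$. By the same lemma, the next $T/\delta_0$ steps multiply distances by at most $e^{o(T)}$. Since $F$ is increasing and Lipschitz, with high probability
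$$F(\phi_k(K'))\le F(\phi_k(K))+e^{-cn/2}\qquad(n\le k\le n+T/\delta_0).\tag{14}$$

*Step 4: taking expectations.* Compare the discounted sums of $F$ along the two original chains. The chain from $K$ reaches the meeting earlier, so in (14) its discount factors are the larger ones. By (12), the first $2\delta_2T$ steps contribute at most $C\sqrt{\delta_2}/s$ in expectation. By (9), the steps after $T/\delta_0$ contribute at most $Ce^{-1/\delta_0}/s$.

By the Markov property, each discounted sum has second moment at most $2(\sup G_\varepsilon F)^2\le C/s^2$. So the exceptional events contribute an arbitrarily small multiple of $1/s$. Thus $sG_\varepsilon F(K')\le sG_\varepsilon F(K)+o(1)$. Now exchange $K$ and $K'$. ∎

**Lemma 3.7.** *Let $\beta$ be critical. As $\alpha\to\beta$ and $s\downarrow0$, the function $\psi_s$ converges to a continuous function $\psi_0$, uniformly on each set $\{r\ge\delta\}$.*

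**Proof.** Let $|S|=1$, and let $v\in S$ be a unit vector. Project $M_nS$ onto the line through its longest vector. This moves it by at most $|M_nS|\Delta_n$, where $\Delta_n=\min(1,\|{\wedge^2}M_n\|/|M_nv|^2)$. The functions $W_s$ and $W^0_s$ agree on the projection, and both satisfy (5). So $W_s(x,S)$ differs from (7) by at most
$$Cs\,e^{-n\Lambda(s)}\,\mathbb E\big[\|M_n\|^s\Delta_n^\theta\big].$$
For fixed $n$, the expectation converges uniformly in $(x,v)$ to its value at $(\alpha,s)=(\beta,0)$. That value tends to $0$ uniformly as $n\to\infty$, by Lemma 3.5 and the tightness of $n^{-1/2}\log|M_nv|$.

Also, $(W^0_s-1)/s$ converges locally uniformly to $\max_{w\in S}(\log|w|+e'(x,[w]))$. It follows that $h_s=(W_s-1)/s$ converges uniformly on $\{|S|=1\}$ to a continuous function. By homogeneity the convergence is locally uniform. Finally,
$$\psi_s(x,K)=\mathbb E\big[h_s(x_1,M_1(K-x))-h_s(x_1,\phi_1(K)-x_1)\big],$$
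and on $\{r\ge\delta\}$ the integrand is at most $C\kappa^{q_0}$. ∎

**Proof of Theorem 2.** *Uniqueness.* Let $\mu\ne0$ be an invariant Radon measure on $\mathcal K$ at $\beta$. Fix $F_0\in\mathcal F$ with $F_0\ge\mathbf 1_{\operatorname{diam}>r_0}$, and let $F\in\mathcal F$. Choose $\delta$ so small that both functions vanish on $\{\operatorname{diam}<\delta\}$ and $\mu(\operatorname{diam}\ge\delta)>0$. Let $\tau$ be the hitting time of $\{\operatorname{diam}\ge\delta\}$. Invariance, the strong Markov property and Lemma 3.6 give
$$\mu(F)=(1-e^{-\varepsilon})\,\mu(G_\varepsilon F)=\big(sG_\varepsilon F(X)+o(1)\big)\,\frac{1-e^{-\varepsilon}}s\int\mathbb E_K[e^{-\varepsilon\tau}]\,d\mu(K).$$
The same holds for $F_0$, and $sG_\varepsilon F_0(X)\ge c$ by (11). Hence $\mu(F)/\mu(F_0)=\lim G_\varepsilon F(X)/G_\varepsilon F_0(X)$, which does not depend on $\mu$. So $\mu$ is unique up to a factor.

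*Existence and convergence.* Let $\alpha\to\beta$ and $s\downarrow0$ along any sequence with $\varepsilon=\Lambda(s)\ge0$. Fix $z_0=(x,X)$. Consider the measures $\mu_{\alpha,s}(F)=sG_\varepsilon F(z_0)$ on the locally compact space of states with $K\in\mathcal K$.

By (9), $\limsup\mu_{\alpha,s}(r^t)<\infty$ for every $t>0$. So we may pass to a vague limit $\mu$. The integrals of continuous functions that are bounded by $Cr^t$ and converge locally uniformly then converge too, because the bound for $t/2$ gives uniform integrability. We have
$$\mu_{\alpha,s}(PF)=e^\varepsilon\big(\mu_{\alpha,s}(F)-sF(z_0)\big),\tag{15}$$
and $|PF|\le Cr^{q_0}$ for continuous compactly supported $F$. Hence $\mu$ is invariant at $\beta$. By (9) and Lemma 3.7, $\mu(\psi_0)=1$.

Integrating (8) at $\beta$ gives $(e^{\Lambda(t)}-1)\mu(W_t)=t\mu(\psi_t)$. So $t\,\mu(\operatorname{diam}^t)\to2/\sigma^2$ as $t\downarrow0$. The marginal of $\mu$ on $\mathcal K$ is therefore the required $\mu_*$, whichever subsequence was taken. For $F$ as in (i), and any $s'\downarrow0$, we conclude that
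$$s\sum_ke^{-\varepsilon k}\,\mathbb EF(\mathcal E_k)\to\mu_*(F),\qquad\mu_{\alpha,s}(\psi_{s'})\to1 .\tag{16}$$

*Part (iii).* Take $\varepsilon=0$ in (16), so that $s\sim2|\lambda|/\sigma^2$.

*Part (i).* It suffices to treat increasing $F\ge0$. Indeed, the functions $\operatorname{diam}^t$ give compactness as above, and $\mathcal F$ identifies the limit. For such $F$, the sequence $\mathbb EF(\mathcal E_k)$ is nonincreasing.

We use the continuity theorem for Laplace transforms [22, XIII.1] in the following form. If the transforms of nonnegative nonincreasing functions on $(0,\infty)$ converge to that of a continuous function, then the functions converge to it pointwise.

Suppose that $\lambda\sqrt n\to\ell\in\mathbb R$. For $\tau>0$, let $S$ and $-S'$ be the positive and negative roots of $\ell q+\frac12\sigma^2q^2=\tau$. Take $\varepsilon=\tau/n$, so that $s\sqrt n\to S$. By (16),
$$\frac1n\sum_ke^{-\tau k/n}\sqrt n\,\mathbb EF(\mathcal E_k)\to\frac{\mu_*(F)}S=\mu_*(F)\int_0^\infty e^{-\tau y}\,\mathbb E\big(\ell+\sigma Z_1/\sqrt y\big)^+dy .$$
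The equality uses two classical facts. The last expectation is the derivative in $y$ of $\mathbb E\max_{t\le y}(\ell t+\sigma Z_t)$. At an independent exponential time of rate $\tau$, this maximum is exponential with rate $S$. Pointwise convergence at $y=1$ is the assertion.

For $n=\infty$, choose $\varepsilon=o(\lambda^2)$ so small that $\varepsilon\sum_ke^{-\varepsilon k}\mathbb EF(\mathcal E_k)=\mathbb EF(\mathcal E)+o(\lambda)$. Then $s\sim\varepsilon/\lambda$, and (16) gives $\mathbb EF(\mathcal E)/\lambda\to\mu_*(F)$. If $\lambda\sqrt n\to\infty$, use $\mathcal E\subset\mathcal E_n\subset\mathcal E_{\lfloor y/\lambda^2\rfloor}$ and let $y\to\infty$. Passing to subsequences covers all cases.

*Part (ii).* By (8) and (15),
$$(e^{\Lambda(s')}-e^\varepsilon)\,\mu_{\alpha,s}(W_{s'})=s'\mu_{\alpha,s}(\psi_{s'})-se^\varepsilon W_{s'}(z_0).\tag{17}$$
Take $\varepsilon=\tau/n$ and $s'=q/\sqrt n$ with $q>0$. For $S\ne q$, (16) and (17) give
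$$\frac1n\sum_ke^{-\tau k/n}\,\mathbb E(\operatorname{diam}\mathcal E_k)^{q/\sqrt n}\to\frac{q/S-1}{\ell q+\frac12\sigma^2q^2-\tau}=\frac1\tau\,\frac{S'}{S'+q}.$$
This is the Laplace transform of $y\mapsto\mathbb E\exp(-q\max_{t\le y}(\sigma Z_t-\ell t))$. Convergence at $y=1$, for every $q$, proves the first statement. For the second, take $s'=2q\lambda/\sigma^2$ and $\varepsilon$ very small, as above. Then (17) gives $\mathbb E(\operatorname{diam}\mathcal E)^{s'}\to1/(1+q)$.

*Part (iv).* The sequence $V_n$ is nonincreasing. It equals $\frac12\mathbb E|\phi_n(x)-\phi_n(y)|^2$ for independent $x,y$ with law $\pi$. So $V_n\le Cn^{-1/2}$ by (i). Since $\pi$ is not a point mass, (11) with $\varepsilon=1/(jn)$ gives
$$c\sqrt{jn}\le\sum_ke^{-\varepsilon k}V_k\le C\sqrt n+Cjn\,V_n .$$
A large fixed $j$ gives the lower bound. ∎

We next verify the hypotheses and show that critical parameters exist. The Lie bracket method comes from discrete-time control theory [23]. Accessibility of the state of an RNN was studied in [24], whereas we also need to control the Jacobian.

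**Lemma 3.8.** *(a) An admissible RNN whose input has an exponential moment satisfies (H1) and (H2). If $U=\mathbb R^d$, it is contractible at every $\alpha$.*

*(b) For scalar standard Gaussian input and some $N$, there is a nonempty open set of admissible weights $(A,B,b)$ with a critical threshold.*

*(c) Let $g$ be smooth, satisfy (H1) on a compact parameter interval, and take values in $\operatorname{int}X$. Then (H1) and (H2) hold for almost every small member of a finite-dimensional linear family of smooth perturbations.*

**Proof.** *(a)* Hypothesis (H1) holds with $\kappa(u)=Ce^{C|u|}$. Choose $e$ with $Ae=a$. As $t\to\infty$, the set $g_{te}(X)$ tends to a corner of the cube, which gives contractibility.

For (H2), absorb $\alpha$ into $B$ and fix $x$. Let $k$ be the largest rank of $\mathbf u\mapsto(\phi_{\mathbf u}(x),D\phi_{\mathbf u}(x))$ over all words. Near a word attaining it, the image is a $k$-dimensional manifold $\mathcal M$. A vector field $Y$ lifts to $(y,M)\mapsto(Y(y),DY(y)M)$. Lifting preserves brackets, so the fields whose lifts are tangent to $\mathcal M$ form a Lie algebra $\mathfrak L$.

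Varying the last input shows that $Y_1=\sum_ia_i(1-y_i^2)\partial_i\in\mathfrak L$. Next, $g_{u+te}(y)=g_u(y+tB^{-1}a)$, and appending an input cannot raise the rank. So $Y_2=\sum_i(B^{-1}a)_i\partial_i\in\mathfrak L$.

The fields $(1\pm y_i)^2\partial_i$ are eigenvectors of $\operatorname{ad}Y_1$ with the distinct nonzero eigenvalues $\pm2a_i$. The fields $(1-y_i^2)\partial_i$ lie in its kernel. Since
$$4\partial_i=\big((1+y_i)^2+(1-y_i)^2+2(1-y_i^2)\big)\partial_i,$$
polynomials in $\operatorname{ad}Y_1$ applied to $Y_2$ isolate each $(1\pm y_i)^2\partial_i$. With their brackets, these give $\partial_i,\,y_i\partial_i\in\mathfrak L$. The same argument applies to the word with one more input $u$, whose manifold is locally the image of $\mathcal M$. So, after shrinking $\mathcal M$, the pullbacks of these fields by $g_u$ also lie in $\mathfrak L$.

Fix $(y,M)\in\mathcal M$. Let $\mathfrak h$ be the Lie algebra of matrices $DY(y)$ with $Y\in\mathfrak L$ and $Y(y)=0$. It contains $E$ and $B^{-1}EB$ for every diagonal $E$. A Lie algebra containing all diagonal matrices is spanned by matrix units. So it either equals $\mathfrak{gl}_N$ or preserves a proper nonzero coordinate subspace. In the second case, the image of that subspace under $B$ is preserved by all diagonal matrices, and so is a coordinate subspace. Admissibility excludes this. Hence $k=N+N^2$. By analyticity, regular words of that length are dense, so some have all their entries in $U$.

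*(b)* We use a standard estimate. If $f$ is holomorphic and bounded on a strip about $\mathbb R$, and $|f(t_0)|\ge c$ at a real $t_0$, then
$$\int_t^{t+1}(\log|f|)^2\le Ce^{C|t-t_0|},\tag{18}$$
where $C$ depends only on $c$, the bound and the strip. It follows from the Poisson–Jensen formula along a chain of discs.

Start with neurons $j=-m,\dots,m$ and weights $A_j=\gamma$, $B_{ij}=(-1)^j\gamma$, $b_j=-3j$, at $\alpha=1$. The variable $y=\sum_j(-1)^jx_j$ moves to $\Phi(\gamma(y+u))$, where $\Phi(t)=\sum_j(-1)^j\tanh(t-3j)$. We have $|\Phi|\le1$ and $|\Phi'(3j)|\ge\frac12$. Also $\Phi'$ is bounded on $|\operatorname{Im}t|<1$, independently of $m$. By (18),
$$\limsup_{m\to\infty}\ \sup_{|y|\le1}\mathbb E\big|\log|\Phi'(\gamma(y+u))|\big|\le C,$$
with $C$ independent of $\gamma\ge1$. So we can fix $\gamma$, and then $m$, such that $\mathbb E\log|\gamma\Phi'(\gamma(y+u))|\ge1$ for all $|y|\le1$.

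For arbitrary weights, $\zeta_n=BM_nv$ obeys $\zeta_{n+1}=BD_n\zeta_n$, where $D_n=\operatorname{diag}\operatorname{sech}^2(Au_n+Bx_n+b)$. Let $I_n$ be the infimum of $\mathbb E\log|\zeta_n|$ for this recursion, over $x\in X$ and unit vectors $\zeta_0$. The sequence $I_n$ is superadditive, so $\lambda\ge I_n/n$ for admissible weights.

At the starting weights, the first coordinate of $BD_0\zeta_0$ is a nontrivial combination of distinct translates of $\operatorname{sech}^2(\gamma u)$, and so is not identically zero. By compactness and (18), $\mathbb E(\log|\zeta_1|)^2\le C$, uniformly in $x$, $\zeta_0$ and nearby weights. By uniform integrability, each $I_n$ is continuous in the weights there.

At the starting weights, $\zeta_1$ is a multiple of $(1,\dots,1)$, and each later step multiplies it by $\gamma\Phi'(\gamma(y+u))$ with $|y|\le1$. So $I_n\ge n-C$, and all nearby admissible weights have $\lambda(1)>0$. Admissible weights contain an open dense set. Since $\lambda<0$ when $\alpha\|B\|<1$, the parameter $\inf\{\alpha:\lambda(\alpha)>0\}$ is a critical threshold.

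*(c)* Take $n=N^2+2N+1$ distinct inputs $u^1,\dots,u^n$. Choose smooth compactly supported $\chi_i$ on $U$ with $\chi_i(u^j)=0$ and $\partial_1\chi_i(u^j)=\delta_{ij}$. Add $\sum_i\chi_i(u)(p_i+Q_ix)$ to $g$. Small perturbations of this form preserve (H1), and they do not change the map defined by the word $(u^1,\dots,u^n)$.

For each $(\alpha,x)$, the derivative of $(\phi_{\mathbf u},D\phi_{\mathbf u})$ in the first coordinate of the $i$th input is an invertible affine function of $(p_i,Q_i)$. Among $(N+N^2)\times n$ matrices, those of deficient rank have codimension $N+2$. The pairs $(\alpha,x)$ have only $N+1$ dimensions. So the perturbations for which the word fails to be regular at some $(\alpha,x)$ form a null set. ∎

The last theorem is the rigorous version of **(R3)**.

**Theorem 3 (Input-related stability at the edge).** *Let $\beta$ be critical for an admissible RNN whose input has an exponential moment. Drive one copy by $u_n$ and another by $u_n+\eta\xi_n$, where the $\xi_n$ are standard Gaussian vectors, independent of each other and of the input. Let $(x,y)$ have any stationary law of the two copies. Suppose that $\alpha\to\beta$, $\eta\to0$ and $\lambda\log(1/\eta)\to\ell\in\mathbb R$. Then*
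$$\mathbb E|x-y|\asymp\frac1{\log(1/\eta)},$$
*and $\log|x-y|/\log\eta$ converges in law to the distribution on $[0,1]$ with density proportional to $e^{-2\ell t/\sigma^2}$.*

**Proof.** Put $L=\log(1/\eta)$, $r=|x-y|$ and $\omega=\eta/r$. Let $P_\eta$ be the transition operator of the two copies, and $\mu$ the stationary law.

Let $w=g_u(y)-g_u(x)$, $w'=g_{u+\eta\xi}(y)-g_u(x)$ and $\zeta=\alpha B(y-x)+\eta A\xi$. Then
$$|w-w'|\le C\eta|\xi|,\qquad ce^{-C(|u|+\eta|\xi|)}|\zeta|\le|w'|\le|\zeta| .\tag{19}$$
One-dimensional projections of the Gaussian vector $\zeta$ give $\mathbb E|\zeta|^{-1/2}\le C\max(r,\eta)^{-1/2}$. So, with $\theta$ small, $\mathbb E|w'|^q\le C\max(r,\eta)^q$ for $|q|\le4\theta$. By stationarity,
$$\mu(\omega^q)\le C\mu(\min(\omega,1)^q)\qquad(0<q\le4\theta).\tag{20}$$
By (5), (8) and Hölder's inequality, for complex $|s|\le s_0$,
$$P_\eta W_s=e^{\Lambda(s)}W_s-s\psi_s+s\eta^s\chi_s,\qquad|\chi_s|\le C\big(\omega^{-\operatorname{Re}s}+\min(\omega,1)^{-\operatorname{Re}s}\big)\omega^\theta .\tag{21}$$

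*Step 1: the upper bound.* Let $t=s_0/2$ and $\Gamma=W_t+\min(\eta^tW_{-t},1)$. We claim that
$$\mu(\Gamma)\le C/L.\tag{22}$$
Put $\mathcal A(\rho)=\{r\le\rho,\ \omega\le\rho\}$. Use (21), the bound $\Lambda(\pm t)\ge c$, and the inequality $\min(p,1)\ge p-p^2$. They give $P_\eta\Gamma-\Gamma\ge c\Gamma$ on $\mathcal A(r_0)$, for a small fixed $r_0$. Since $\Gamma$ is bounded, stationarity gives $\mu(\Gamma)\le C\mu(\mathcal A(r_0)^c)$.

Take $s=1/L$ and $H=W_s+\eta^sW_{-s}-C_1s\Gamma$. Since $\Lambda(\pm s)=O(s^2)$, a large $C_1$ gives $P_\eta H\le H+Cs^2$ on $\mathcal A(r_0)$. With $Y=\log r/\log\eta$ we have
$$H=(e^{-Y}+e^{Y-1})(1+O(s)).$$
Hence $H\ge a:=1+e^{-1}-C_2s$ outside $\mathcal A(r_0)$, and $H\le a-s$ on $\mathcal A(r_1)$ for a small fixed $r_1$.

From any state, the chain is in $\mathcal A(r_1)$ after a fixed number $k$ of steps with probability at least $c$. To see this, first use (3) to make $r$ much smaller than $r_1$. Then take one step with $u$ and $\xi$ bounded and $|A\xi|$ a large constant. One of the two signs of $\xi$ gives $|\zeta|\ge\eta|A\xi|$, and (19) applies.

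Thus $\bar H=\min(H,a)$ satisfies $P_\eta^k\bar H\le\bar H+Cs^2-cs\,\mathbf 1_{\mathcal A(r_0)^c}$. Integrating against $\mu$ proves (22). In particular $\mu(r)\le C/L$.

*Step 2: the limit law.* The functions $\psi_s$ and $\chi_s$ are holomorphic in $s$, and bounded by $C(r^{s_0}+\omega^{s_0}+\omega^{2\theta})$. By (20) and (22), this bound has integral $O(1/L)$. Schwarz's lemma then shows that $\mu(\psi_s-\psi_0)$ and $\mu(\chi_s-\chi_0)$ are $O(|s|/L)$.

Pass to a subsequence along which $L\mu(\psi_0)\to j_0$, $L\mu(\chi_0)\to j_1$, and $Y$ converges in law to some $Y_\infty$. Since $r$ and $\mu(\omega^\theta)$ are bounded, $Y_\infty\in[0,1]$ and exponential moments converge. Integrate (21) with $s=\tau/L$, for real $\tau\neq0$. In the limit,
$$\big(\ell+\tfrac12\sigma^2\tau\big)\,\mathbb Ee^{-\tau Y_\infty}=j_0-e^{-\tau}j_1 .$$
Letting $\tau\to-2\ell/\sigma^2$ gives $j_1=j_0e^{-2\ell/\sigma^2}$. Hence
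$$\mathbb Ee^{-\tau Y_\infty}=\frac{2j_0}{\sigma^2}\int_0^1e^{-\tau t}e^{-2\ell t/\sigma^2}\,dt .$$
This identifies the law and shows that $j_0>0$. Therefore $\mu(r^{s_0})\ge c/L$. Since $\mu(r^{s_0/2})\le C/L$, Hölder's inequality gives $\mu(r)\ge c/L$. ∎

## 4. Applications, Significance and Discussion

Theorem 1 reduces the ESP to two tests. Contractibility depends only on which input values are possible. The exponent $\lambda$ depends on their statistics, and can be computed along one trajectory. Hard thresholds belong to the first test, and soft thresholds to the second.

Both kinds occur. Lemma 3.8 provides soft thresholds. The single neuron $\tanh(u+\alpha x)$, with $u$ uniform on $(-1,1)$, has the ESP for small $\alpha$ and two disjoint invariant intervals for large $\alpha$. Its thresholds are hard, since there are no critical parameters in dimension one. It is at the soft thresholds that power laws and a universal scaling function appear while the ESP still holds. We therefore suggest that they be called the edge-of-criticality.

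Theorems 1 and 2 prove a precise form of the criticality hypothesis. The quantity $V_n$ is the variance of the response that the last $n$ inputs cannot explain. After whitening the coordinates, it is the information processing capacity [25] carried by delays longer than $n$. Among all parameters with the ESP, this tail decays exponentially except at the critical ones, where it has order $n^{-1/2}$. So the critical parameters are exactly those at which the response is determined by the input and has infinite mean memory depth $\sum_nV_n$.

Theorem 3 makes the link between stability and memory-loss in [1] quantitative. At the edge, noise of amplitude $\eta$ causes an error of the same order as discarding all inputs older than $\log^2(1/\eta)$ steps.

The results concern memory and stability, and make no claim about performance on a particular task. They hold at each fixed dimension. The constants depend on the probability in (3), which may be very small in a large network, so a soft threshold may look abrupt in a simulation. Discrete inputs, correlated inputs and non-invertible maps are not covered.
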